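# A THIRD RATE FOR ADAPTIVE CONFIDENCE SETS IN CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

For Sobolev ellipsoids, the optimal diameter of an honest confidence set is the maximum of an estimation rate and the rate for testing a one-point hypothesis. We show that this rule can fail by a power of $n$ for compact convex parameter sets in the Gaussian sequence model, and we determine the largest possible failure. If every one-point hypothesis can be tested at separation $\rho_n$, then any estimator with error $\varepsilon\ge n^{-1/2}$, computed from independent data, centers an honest ball with radius of order $\varepsilon+\rho_n(\sqrt n\,\varepsilon)^{1/3}$. For parameter sets that may depend on $n$, this bound is optimal up to a constant. For a fixed set with $\rho_n=O(n^{-a})$, $0<a<1/2$, the optimal exponent is $\min(a,1-2a)$ in place of $1/3$. Consequently, of the adaptation range $[\beta,2\beta]$ of a Sobolev ellipsoid, exactly the part $[\beta,\beta\vee(2\beta-1/2)]$ is shared by all compact convex sets with testing rate at least as fast.

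## 1. Introduction

Let $X^{(n)}=\theta+n^{-1/2}Z$ be observed, where $Z$ is a sequence of independent standard normal variables and $\theta$ lies in a known set $\Theta\subset\ell_2$. The "sample size" $n$ may be any positive number, and $P^{(n)}_\theta$ denotes the law of $X^{(n)}$. A confidence set $\hat C_n$ is *honest* if

$$\inf_{\theta\in\Theta}P_\theta(\theta\in\hat C_n)\ge1-\alpha. \tag{1.1}$$

We ask how small such a set can be when $\theta$ belongs to a submodel $\Theta_1\subset\Theta$.

Robins and van der Vaart [22] formulate two lower bounds for the diameter:

(a) the rate of estimation in $\Theta_1$;

(b) the rate for testing a subset of $\Theta_1$ against the remote part of $\Theta$.

They evaluate (b) for one-point subsets. For $\mathbb R^n$ and for Sobolev ellipsoids they then construct confidence sets, centered at an arbitrary estimator, that attain the maximum of the two bounds.

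To cover all one-point bounds at once, let $\rho_n=\rho_n(\Theta)$ be the infimum of the numbers $\rho>0$ such that, for *every* $\theta_0\in\Theta$, there is a (possibly randomized) test of

$$\theta=\theta_0\qquad\text{against}\qquad\theta\in\Theta,\ \|\theta-\theta_0\|>\rho \tag{1.2}$$

with both error probabilities at most $1/4$. The confidence sets of [22] have diameter of the order

$$\|\hat\theta-\theta\|+\rho_n. \tag{1.3}$$

Answers of the form "estimation rate plus testing rate" are found throughout the literature on quadratic loss. See Li [18] and Baraud [2] for $\mathbb R^n$; Juditsky and Lambert-Lacroix [14], Cai and Low [6] and Bull and Nickl [5] for smoothness classes; and Nickl and van de Geer [20] for sparse regression. Recent instances concern regression with a rough design [1] and local privacy [16]. It is therefore natural to ask whether (1.3) is a general principle, at least for convex $\Theta$.

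It is not, and a third term is needed. We prove the following for compact convex $\Theta$.

(i) Any estimator computed from independent data centers an honest ball with radius of order

$$\varepsilon+\rho_n(\sqrt n\,\varepsilon)^{1/3},\qquad \varepsilon=\|\hat\theta-\theta\|\vee n^{-1/2}. \tag{1.4}$$

The constants depend on $\alpha$ only (Corollary 2.1).

(ii) For suitable $\Theta$, depending on $n$, no honest confidence set improves on the second term of (1.4) by more than a constant (Theorem 5.1).

(iii) Let $\Theta$ be fixed with $\rho_n=O(n^{-a})$, and let $\Theta_1$ admit estimation at rate $n^{-b}$, where $a,b\in(0,1/2)$. Then the diameter $n^{-b}+n^{-\kappa}$ is attainable on $\Theta_1$, for

$$\kappa=\kappa(a,b)=a-\bigl(\tfrac12-b\bigr)\min(a,1-2a). \tag{1.5}$$

If $\kappa\le b$ and $a\ne1/3$, there are fixed sets $\Theta\supset\Theta_1$ for which $n^{-\kappa}$ is also a lower bound. For $a=1/3$ the same holds with an arbitrarily small loss in the exponent (Corollary 2.2 and Theorem 5.2).

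The lower bounds assume $\alpha<1/2$. They do not contradict [22], since they are instances of (b) with a composite null hypothesis. They show that one-point hypotheses can miss the main obstruction, even if all points of $\Theta$ are tried.

EXAMPLE 1.1 (Sobolev rates). Put $a=2\beta/(4\beta+1)$ and $b=\beta_1/(2\beta_1+1)$ with $\beta_1\ge\beta$. These are the testing exponent of an ellipsoid of regularity $\beta$ and the estimation exponent of one of regularity $\beta_1$. For ellipsoids the diameter $n^{-b}$ is attainable whenever $\beta_1\le2\beta$. It is attainable for all compact convex $\Theta$ and all $\Theta_1$ with these rates if and only if

$$\beta_1\le\max(\beta,\,2\beta-1/2)$$

(Corollary 5.1). For $\beta\le1/2$ the range shrinks to a single point. Table 1 gives some values.

TABLE 1. *Ellipsoids compared with the worst compact convex set with $\rho_n=O(n^{-a})$*

| $\beta$ | Largest $\beta_1$, ellipsoid | Largest $\beta_1$, convex | Diameter at $\beta_1=2\beta$, ellipsoid | Diameter at $\beta_1=2\beta$, convex |
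|---|---|---|---|---|
| $1$ | $2$ | $3/2$ | $n^{-2/5}$ | $n^{-19/50}$ |
| $3/4$ | $3/2$ | $1$ | $n^{-3/8}$ | $n^{-11/32}$ |
| $1/4$ | $1/2$ | $1/4$ | $n^{-1/4}$ | $n^{-3/16}$ |
| $1/8$ | $1/4$ | $1/8$ | $n^{-1/6}$ | $n^{-1/9}$ |

The correspondence between adaptive confidence sets and composite tests is treated in [10], Section 8.3. The composite null hypothesis relevant here is a ball, which makes the problem one of "tolerant" testing. Tolerance is known to be expensive for non-Hilbertian distances such as $L_1$ [7, 15, 17], whereas our distance is Euclidean. Blanchard, Carpentier and Gutzeit [4] show that convex null hypotheses in $\mathbb R^d$ can be much harder to test than points. In that model, however, (1.3) still holds by [22]. Jia and Polyanskiy [13] compare testing and estimation rates for orthosymmetric sets. We are not aware of an earlier convex counterexample to (1.3), or of a bound like (1.4).

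Section 2 derives the confidence ball from a result on tolerant tests, which is proved in Section 3. Section 4 constructs the least favorable convex sets, and Section 5 deduces the lower bounds. We write $\lesssim$ for inequality up to a constant. The constant is universal unless a dependence is indicated.

## 2. Construction of the confidence ball

The numbers $\rho_n$ are nonincreasing in $n$, because noise can be added to the data. For $k\ge1$, the variable $\theta_0+(X^{(n)}-\theta_0)/\sqrt k$ is an observation with sample size $kn$ and parameter $\theta_0+(\theta-\theta_0)/\sqrt k$. If $\Theta$ is convex, this parameter lies in $\Theta$. Hence $\rho_n\le\sqrt k\,\rho_{kn}$.

As in [22], Example 1.2, adding and subtracting simulated noise turns $X^{(n)}$ into two independent observations with sample size $n/2$. By the preceding inequality this affects constants only. We therefore take the center $\hat\theta\in\ell_2$ to be independent of $X^{(n)}$.

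For $\varepsilon\ge n^{-1/2}$ define

$$\psi_n(\varepsilon)=\varepsilon+\min_{s\in\mathbb N,\ 1\le s\le n\varepsilon^2}\sqrt s\,\rho_{m(s)},\qquad m(s)=\frac{s^{3/2}\sqrt n}{\varepsilon}. \tag{2.1}$$

PROPOSITION 2.1. *There is a universal constant $C_0\ge1$ with the following property. Let $\Theta\subset\ell_2$ be compact and convex, and let $\theta_*\in\ell_2$, $\varepsilon\ge n^{-1/2}$ and $d\ge1$. Then there is a test of*

$$\|\theta-\theta_*\|\le3\varepsilon\qquad\text{against}\qquad\theta\in\Theta,\ \|\theta-\theta_*\|\ge C_0d\,\psi_n(\varepsilon)$$

*with both error probabilities at most $e^{-d^2/8}$.*

The proof is given in Section 3. Inverting these tests gives the main upper bound.

THEOREM 2.1. *Let $\Theta\subset\ell_2$ be compact and convex, let $\alpha\in(0,1)$, and let $\hat\theta$ be independent of $X^{(n)}$. There is a statistic $\hat r$ such that, for every $\theta\in\Theta$,*

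$$P_\theta\bigl(\|\theta-\hat\theta\|\le\hat r\mid\hat\theta\bigr)\ge1-\alpha.$$

*Furthermore, for a universal constant $C$, all $x\ge1$ and all $\varepsilon\ge\|\theta-\hat\theta\|\vee n^{-1/2}$,*

$$P_\theta\Bigl(\hat r>Cx\sqrt{\log(2/\alpha)}\;\psi_n(\varepsilon)\Bigm|\hat\theta\Bigr)\le2(\alpha/2)^{x^2}. \tag{2.2}$$

PROOF. After multiplying parameters and data by $\sqrt n$, we may assume $n=1$. Round $\hat\theta$ to a point $\theta_*$ of a fixed countable set, with $\|\theta_*-\hat\theta\|\le1$; this takes care of measurability. Put $d_0=\sqrt{8\log(2/\alpha)}$ and, for integers $k\ge0$,

$$S_k=\{\theta\in\Theta:\|\theta-\theta_*\|\ge C_0d_02^k\}.$$

Call an integer $j\ge0$ *available* if the bounded set $\{\varepsilon\ge1:\psi_1(\varepsilon)\le2^j\}$ is nonempty. In that case pick an element $\varepsilon_j$ of the set that is at least half its supremum. For available $j\le k$, Proposition 2.1 with $d=2^{k-j}d_0$ gives a test of $\|\theta-\theta_*\|\le3\varepsilon_j$ against $S_k$. Its error probabilities are at most $(\alpha/2)^{4^{k-j}}$.

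Say that $S_k$ is *excluded* if it is empty or if one of these tests decides against it. Let $\hat k$ be the smallest $k\ge0$ such that $S_k,S_{k+1},\ldots$ are all excluded. Set $\hat r=C_0d_02^{\hat k}+1$.

A parameter outside $S_0$ is always covered. A parameter in $S_k\setminus S_{k+1}$ is covered unless $S_k$ is excluded. The latter event has probability at most $\sum_{i\ge0}(\alpha/2)^{4^i}\le\alpha$.

For (2.2), choose integers $j,i\ge0$ with $\psi_1(\varepsilon)\le2^j<2\psi_1(\varepsilon)$ and $x\le2^i<2x$. Then $j$ is available and $\|\theta-\theta_*\|\le\varepsilon+1\le3\varepsilon_j$. Therefore

$$P_\theta(\hat k>j+i\mid\hat\theta)\le\sum_{l\ge i}(\alpha/2)^{4^l}\le2(\alpha/2)^{x^2}.$$

On the complementary event, $\hat r\le5C_0d_0x\,\psi_1(\varepsilon)$. □

Different choices of $s$ in (2.1) give the two bounds announced in the Introduction.

COROLLARY 2.1. *Inequality (2.2) remains true, with another universal constant, if $\psi_n(\varepsilon)$ is replaced by $\varepsilon+\rho_n(\sqrt n\,\varepsilon)^{1/3}$.*

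PROOF. Doubling $\varepsilon$, we may assume $n\varepsilon^2\ge4$. Then $s=\lceil(n\varepsilon^2)^{1/3}\rceil$ is admissible in (2.1), and $m(s)\ge n$. □

COROLLARY 2.2. *Let $\Theta$ be compact and convex, with $\rho_m\le Am^{-a}$ for all $m\ge1$, where $0<a<1/2$. Then, for $n^{-1/2}\le\varepsilon\le1$,*

$$\psi_n(\varepsilon)\lesssim\varepsilon+An^{-a}(\sqrt n\,\varepsilon)^{\min(a,1-2a)}.$$

*In particular, if $\|\hat\theta-\theta\|=O_P(n^{-b})$ uniformly on $\Theta_1$, with $0<b<1/2$, then $\hat r=O_P(n^{-b}+n^{-\kappa})$ uniformly on $\Theta_1$, for $\kappa$ as in (1.5).*

PROOF. The choice $s=1$ gives the exponent $a$. The choice $s=\lfloor n\varepsilon^2\rfloor$ gives the exponent $1-2a$. □

The radius $\hat r$ does not depend on $\Theta_1$. Thus a single ball satisfies these bounds on all submodels to which $\hat\theta$ adapts.

## 3. Tolerant tests

Proposition 2.1 is proved by contradiction. If no good test exists, then two Gaussian mixtures are close in transportation distance (Lemma 3.1). This closeness passes to averages of independent parameters, which stay in $\Theta$ by convexity. On the other hand, the one-point tests force the information in such an average to grow quadratically with the sample size (Lemma 3.3).

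The three lemmas concern a finite-dimensional Euclidean space. We write $W_2$ for the quadratic Wasserstein distance, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $P^{(n)}_\pi=\int P_\theta^{(n)}\,d\pi(\theta)$. We use Talagrand's transportation inequality [23] and Gross's logarithmic Sobolev inequality [11]. For $P=P^{(m)}_\theta$ and $Q$ with a smooth positive density, these state that

$$W_2^2(Q,P)\le\frac2m\,\mathrm{KL}(Q\|P),\qquad \mathrm{KL}(Q\|P)\le\frac1{2m}\int\Bigl\|\nabla\log\frac{dQ}{dP}\Bigr\|^2dQ. \tag{3.1}$$

### 3.1. Tests and transportation

The first half of the next proof is the classical construction of tests from a least favorable pair (see Birgé [3]). The second half uses the triangle inequality in the manner of Marton [19].

LEMMA 3.1. *For nonempty compact sets $A_0,A_1$ there are priors $\pi_i$ on $A_i$ and a test of $A_0$ against $A_1$, based on $X^{(1)}$, whose error probabilities are at most $\exp\{-W_2^2(P^{(1)}_{\pi_0},P^{(1)}_{\pi_1})/8\}$.*

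PROOF. Let $\varphi_\theta$ and $p_i$ be the densities of $P^{(1)}_\theta$ and $P^{(1)}_{\pi_i}$. By weak compactness we can choose the priors to maximize the affinity $h=\int\sqrt{p_0p_1}$. Differentiating along the segment from $\pi_0$ to a point mass gives

$$\int\varphi_\theta\sqrt{p_1/p_0}\le h,\qquad\theta\in A_0. \tag{3.2}$$

Differentiation under the integral is permitted, because all density ratios involved are bounded by $e^{C(1+\|x\|)}$ for some $C$. The symmetric inequality holds on $A_1$. By Markov's inequality, the test that rejects when $p_1>p_0$ has error probabilities at most $h$.

The $\pi_0$-average of the left side of (3.2) equals $h$, so equality holds for $\pi_0$-almost every $\theta$. Put $g=\sqrt{p_0p_1}/h$. Then $g_\theta=\varphi_\theta g/p_0$ is a probability density for almost every $\theta$, and $\int g_\theta\,d\pi_0=g$. By convexity of $W_2^2$ and (3.1),

$$W_2^2(g,p_0)\le2\int\mathrm{KL}(g_\theta\|\varphi_\theta)\,d\pi_0(\theta)=2\int g\log\frac g{p_0}.$$

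The same bound holds with $p_1$ in place of $p_0$. Hence

$$W_2^2(p_0,p_1)\le4\int g\log\frac{g^2}{p_0p_1}=8\log\frac1h.\qquad\square$$

### 3.2. Growth of information

In this subsection $\Theta$ is compact and convex, and $m,\rho>0$ satisfy the following condition.

(T) For every $\theta_0\in\Theta$, problem (1.2) has a test based on $X^{(m)}$ with error probabilities at most $1/3$.

LEMMA 3.2. *Under* (T), *for every $\theta_0\in\Theta$ and integer $k\ge1$, there is a test based on $X^{(m)}$ of $\theta_0$ against $\{\theta\in\Theta:\|\theta-\theta_0\|^2>k\rho^2\}$ with error probabilities at most $e^{-k/18}$.*

PROOF. The variable $\theta_0+(X^{(m)}-\theta_0)/\sqrt k$ is distributed as the mean of $k$ independent observations with sample size $m$ and parameter $\theta_0+(\theta-\theta_0)/\sqrt k\in\Theta$. By sufficiency these observations can be generated from it by randomization. Apply the test in (T) to each, take a majority vote, and use Hoeffding's inequality. □

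For a prior $\pi$ on $\Theta$ with mean $\bar\theta$, put

$$v(\pi)=\int\|\theta-\bar\theta\|^2d\pi(\theta),\qquad H_t(\pi)=\mathrm{KL}\bigl(P^{(t)}_\pi\,\big\|\,P^{(t)}_{\bar\theta}\bigr).$$

The next proof follows the decrease of the posterior variance under repeated Gaussian observations, a device familiar from stochastic localization [9].

LEMMA 3.3. *There is a universal constant $C_1$ such that, under* (T), *for every prior $\pi$ on $\Theta$ with $v(\pi)\ge C_1\rho^2$ and every $t\ge2m$,*

$$H_t(\pi)\gtrsim t\,v(\pi)\min\Bigl(1,\frac t{m^2\rho^2}\Bigr).$$

PROOF. We first show that every prior on $\Theta$ satisfies

$$H_m(\pi)\ge c_1v(\pi)/\rho^2-c_2, \tag{3.3}$$

for universal constants $c_1,c_2>0$. Since $\bar\theta\in\Theta$, we can run the tests of Lemma 3.2 with $\theta_0=\bar\theta$, for all $k\le\operatorname{diam}(\Theta)^2/\rho^2$. Let $J$ be the largest $k$ for which the test rejects, with $J=0$ if none does. Then

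$$E_{\bar\theta}\,e^{J/36}\le1+\sum_{k\ge1}e^{-k/36}\le37,\qquad E_\theta J\ge(1-e^{-1/18})\Bigl(\frac{\|\theta-\bar\theta\|^2}{\rho^2}-1\Bigr).$$

Now (3.3) follows from the variational inequality $\mathrm{KL}(Q\|P)\ge E_Qf-\log E_Pe^f$ with $f=J/36$.

Next let $\theta\sim\pi$ and, given $\theta$, let $X_1,X_2,\ldots$ be independent with law $P_\theta^{(m)}$. Let $\pi_i$ be the posterior given $X_1,\ldots,X_i$, and let $\bar\theta_i$ be its mean. Put $v=v(\pi)$ and $V_i=E\|\bar\theta_i-\bar\theta\|^2$. Then

$$E\,v(\pi_i)=v-V_i,\qquad V_{i+1}-V_i=E\|\bar\theta_{i+1}-\bar\theta_i\|^2.$$

The gradient of $\log(dP^{(m)}_{\pi_i}/dP^{(m)}_{\bar\theta_i})$ at $X_{i+1}$ equals $m(\bar\theta_{i+1}-\bar\theta_i)$. The second inequality in (3.1), followed by (3.3) for $\pi_i$, therefore gives

$$V_{i+1}-V_i\ge\frac2m\,E\,H_m(\pi_i)\ge\frac2m\Bigl(\frac{c_1(v-V_i)}{\rho^2}-c_2\Bigr).$$

Take $C_1=4c_2/c_1$. As long as $V_i\le v/2$, the right side is at least $c_1v/(2m\rho^2)$. Since $V_i$ is nondecreasing, it follows that

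$$V_i\ge\frac v2\min\Bigl(1,\frac{c_1i}{m\rho^2}\Bigr).$$

Let $T=\lfloor t/m\rfloor\ge2$. By sufficiency and the chain rule,

$$H_t(\pi)\ge H_{Tm}(\pi)=\sum_{i=0}^{T-1}E\,\mathrm{KL}\bigl(P^{(m)}_{\pi_i}\big\|P^{(m)}_{\bar\theta}\bigr)=\sum_{i=0}^{T-1}\Bigl(E\,H_m(\pi_i)+\frac m2V_i\Bigr).$$

The right side is at least $\frac18mv(T-1)\min\{1,c_1T/(m\rho^2)\}$, which proves the lemma. □

### 3.3. Proof of Proposition 2.1

Rescale so that $n=1$, and write $\psi=\psi_1(\varepsilon)$ and $R=C_0d\psi$. We may assume that the alternative is nonempty. Let $s\le\varepsilon^2$ attain the minimum in (2.1), and put $m=s^{3/2}/\varepsilon$. Choose $\rho>\rho_m$ with $\sqrt s\,\rho\le\psi$.

We first reduce to finite dimension. By compactness there is a projection $\Pi$ onto finitely many coordinates such that $\|\theta-\Pi\theta\|\le1\wedge(6\sqrt m)^{-1}$ on $\Theta\cup\{\theta_*\}$. The total variation distance between $P^{(m)}_\theta$ and $P^{(m)}_{\Pi\theta}$ is then at most $1/12$. Filling in the remaining coordinates with pure noise shows that $\Pi\Theta$ satisfies (T).

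Let $A_0$ be the closed ball of radius $3\varepsilon$ about $\Pi\theta_*$ in the range of $\Pi$. Let $A_1$ be the projection of the alternative; its distance from $\Pi\theta_*$ is at least $R-2$. By Lemma 3.1 it suffices to rule out the existence of priors $\pi_i$ on $A_i$ with

$$W_2(P^{(1)}_{\pi_0},P^{(1)}_{\pi_1})\le d.$$

Suppose that such priors exist. Their means differ by at most $d$. Hence $v_1=v(\pi_1)$ satisfies

$$(R-2)^2\le v_1+(3\varepsilon+d)^2. \tag{3.4}$$

Let $\xi_1,\ldots,\xi_{2s}$ and $\eta_1,\ldots,\eta_{2s}$ be independent draws from $\pi_1$ and $\pi_0$, each centered at its mean. Let $Z,Z'$ be independent standard normal vectors, independent of these draws. We identify variables with their laws inside $W_2$ and $\mathrm{KL}$.

Centering does not increase $W_2$, so $W_2(\xi_i+Z,\eta_i+Z)\le d$. Adding the same independent variable to both arguments does not increase it either. Replacing the $\xi_i$ by the $\eta_i$ one at a time, we obtain

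$$W_2\Bigl(\sum_i\xi_i+Z,\ Z\Bigr)\le2sd+\Bigl(E\Bigl\|\sum_i\eta_i\Bigr\|^2\Bigr)^{1/2}\le2sd+3\sqrt{2s}\,\varepsilon\le7\sqrt s\,\varepsilon d.$$

Joint convexity of the divergence gives $\mathrm{KL}(Y+Z'\|Y'+Z')\le\frac12E\|Y-Y'\|^2$ for any pair $(Y,Y')$ independent of $Z'$. Therefore

$$\mathrm{KL}\Bigl(\sum_i\xi_i+\sqrt2Z\,\Big\|\,\sqrt2Z\Bigr)\le25\,s\varepsilon^2d^2. \tag{3.5}$$

Let $\pi$ be the law of the average of $2s$ independent draws from $\pi_1$. By convexity it is a prior on $\Pi\Theta$, and $v(\pi)=v_1/(2s)$. Dividing both arguments in (3.5) by $2s$ shows that its left side is $H_t(\pi)$ for $t=2s^2$. Here $t/m=2\sqrt s\,\varepsilon\ge2$ and $t/m^2=2\varepsilon^2/s$. By Lemma 3.3, either $v_1<2C_1s\rho^2$ or

$$s\,v_1\min\Bigl(1,\frac{\varepsilon^2}{s\rho^2}\Bigr)\lesssim s\varepsilon^2d^2.$$

In both cases $v_1\lesssim d^2(\varepsilon^2\vee s\rho^2)\le d^2\psi^2$. By (3.4) this gives $R\lesssim d\psi$, a contradiction if $C_0$ is large enough. □

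## 4. Least favorable convex sets

We take the convex hull of many large pieces, each lying in its own random subspace and carrying a short random "label." We also include decoys, which consist of a label only. The labels are too short to be identified from the data, so a piece cannot be told from a decoy. A *change* of label relative to a known point, however, is detected by a chi-square test. This makes one-point hypotheses easy.

In this section constants may depend on a number $\delta\in(0,1)$.

PROPOSITION 4.1. *Let $q\ge q_0(\delta)$ be an integer and let $R\ge\sqrt q$. Let $\mathcal S$ be a nonempty set of powers of two in $[1,q]$, with weights $w_s>0$ such that $\sum_{s\in\mathcal S}w_s\le1$. There is a finite-dimensional compact convex set $K$, contained in the ball of radius $10R$ about zero, with finite subsets $F_0,F_1$ such that:*

(i) *$F_0$ has at most $e^{3q}$ points, all of norm at most $5\sqrt q$, and its distance from $F_1$ is at least $R/2$.*

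(ii) *There are priors $\pi_i$ on $F_i$ such that the total variation distance between $P^{(1)}_{\pi_0}$ and $P^{(1)}_{\pi_1}$ is at most $\delta$.*

(iii) *For all $\tau>0$ we have $\rho_\tau(K)\lesssim R/\sqrt{1\vee\tau}$. Moreover,*

$$\rho_\tau(K)\lesssim\frac R{\sqrt s}\qquad\text{if }s\in\mathcal S\text{ and }\tau\ge\frac{s^{3/2}}{w_s\sqrt q}. \tag{4.1}$$

PROOF. Put

$$M=\lceil e^{2q}\rceil,\qquad D=\lceil R^4/q\rceil,\qquad N=\lceil\delta^{-2}\rceil qD.$$

Then $q\le D\le2R^4/q$ and $\log(2M)\le3q$. Take the following independent Gaussian matrices with independent centered entries:

- $U_1,\ldots,U_M$, of size $N\times D$, with entries of variance $1/N$;
- $B_s$ for $s\in\mathcal S$, of size $sq\times2M$, with entries of variance $w_s/s$.

Stack the $B_s$ into one matrix $B$. Its columns $Be_j$ are the labels. Define

$$K=\Bigl\{\Bigl(\sum_{j\le M}U_jv_j,\ B\lambda\Bigr):\ \lambda\in[0,1]^{2M},\ \sum_j\lambda_j=1,\ v_j\in\mathbb R^D,\ \|v_j\|\le R\lambda_j\Bigr\}.$$

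This is a linear image of a compact convex set. It contains

$$F_0=\{(0,Be_j):M<j\le2M\},\qquad F_1=\bigl\{(U_jv,Be_j):j\le M,\ v\in\{\pm R/\sqrt D\}^D\bigr\}.$$

The priors $\pi_0,\pi_1$ are obtained by choosing $j$ and $v$ uniformly. We show that (i)–(iii) hold with probability tending to one as $q\to\infty$, uniformly in $R$, $\mathcal S$ and the weights.

*Geometry.* For a $k\times l$ matrix with independent $\mathcal N(0,1/k)$ entries and $l\le k$, each of the bounds

$$\sigma_{\max}\le1+\sqrt{l/k}+x,\qquad\sigma_{\min}\ge1-\sqrt{l/k}-x$$

on the singular values fails with probability at most $e^{-kx^2/2}$ ([8], Theorem II.13). Use union bounds, with $x=3$ for the first inequality and $x=1/4$ for the second. With probability tending to one:

- any $q$ of the matrices $U_j$, placed side by side, have operator norm at most 5;
- for each $s\in\mathcal S$, any $s$ columns of $B_s/\sqrt{w_sq}$ have operator norm at most 5;
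- every $U_j$ has smallest singular value at least $1/2$.

This gives (i) and the bound on the norm of $K$.

Order the blocks of a vector by decreasing norm and split them into groups of $q$, respectively $s$. The Euclidean norm of each group after the first is at most $q^{-1/2}$, respectively $s^{-1/2}$, times the sum of the block norms in the preceding group. Thus, for all $(v_j)$ and all $u\in\mathbb R^{2M}$,

$$\Bigl\|\sum_jU_jv_j\Bigr\|\le5\Bigl(\sum_j\|v_j\|^2\Bigr)^{1/2}+\frac5{\sqrt q}\sum_j\|v_j\|, \tag{4.2}$$

$$\frac{\|B_su\|}{\sqrt{w_sq}}\le5\|u\|+\frac{5\|u\|_1}{\sqrt s}. \tag{4.3}$$

We also need a reverse inequality. By Theorem 1 of Raskutti, Wainwright and Yu [21], a $k\times p$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries satisfies

$$\|Gu\|\ge\tfrac14\|u\|-9\sqrt{(\log p)/k}\,\|u\|_1\qquad\text{for all }u,$$

with probability at least $1-c'e^{-ck}$, for universal $c,c'>0$. So we may assume that, for all $s\in\mathcal S$ and all $u$,

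$$\frac{\|B_su\|}{\sqrt{w_sq}}\ge\frac{\|u\|}4-\frac{16\|u\|_1}{\sqrt s}. \tag{4.4}$$

*Proof of* (ii). We use a second-moment form of Wyner's soft covering argument [24]. Let $\bar P_i$ be the expectation of $P^{(1)}_{\pi_i}$ over the random matrices. Both $\bar P_0$ and $\bar P_1$ are products of centered normal laws. They differ only in the first $N$ coordinates, which have variances $1$ and $1+R^2/N$, respectively. Thus

$$\mathrm{KL}(\bar P_1\|\bar P_0)\le R^4/(4N)\le\delta^2/4.$$

By Pinsker's inequality their total variation distance is at most $\delta/2$.

The density of $P^{(1)}_{\pi_1}$ is an average of $M$ independent copies of a random density $p$ with mean $\bar p_1$. Hence

$$E\,\chi^2(P^{(1)}_{\pi_1}\|\bar P_1)\le M^{-1}E\int p^2/\bar p_1.$$

To evaluate the right side, let $\phi_z$ be the $\mathcal N(0,z)$ density. If $(\xi,\xi')$ is centered bivariate normal with variances $z$ and covariance $y$, a Gaussian integral gives

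$$E\int\frac{\phi_1(x-\xi)\phi_1(x-\xi')}{\phi_{1+z}(x)}\,dx=\Bigl(1-\frac y{1+z}\Bigr)^{-1}.$$

Apply this to each coordinate. With $v,v'$ independent and uniform on $\{\pm R/\sqrt D\}^D$, and $\omega=\langle v,v'\rangle/(N+R^2)$, we find

$$E\int\frac{p^2}{\bar p_1}=E(1-\omega)^{-N}\prod_{s\in\mathcal S}\Bigl(1+\frac{w_s}s\Bigr)^{sq}.$$

The product is at most $e^q$. Since $|\omega|\le1/2$ and $N\omega^2\le R^4/N\le1$,

$$E(1-\omega)^{-N}\le Ee^{N\omega+N\omega^2}\le e\cosh^D(R^2/D)\le e^{1+q/2}.$$

Consequently $E\chi^2(P^{(1)}_{\pi_1}\|\bar P_1)\le e^{1-q/2}$. The same calculation without the first factor applies to $\pi_0$. With probability tending to one, each $P^{(1)}_{\pi_i}$ is therefore within $\delta/4$ of $\bar P_i$ in total variation. This gives (ii).

*Proof of* (iii). Fix $\theta^0\in K$, with a representation $(\lambda^0,v^0)$. For a subspace $V$ of dimension $k\ge1$, the statistic $\tau\|\Pi_V(X^{(\tau)}-\theta^0)\|^2-k$ has mean $\mu=\tau\|\Pi_V(\theta-\theta^0)\|^2$ and variance $2k+4\mu$. Reject if it exceeds $4\sqrt k$. By Chebyshev's inequality, both error probabilities are at most $1/8$ against alternatives with

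$$\|\Pi_V(\theta-\theta^0)\|^2\ge50\sqrt k/\tau. \tag{4.5}$$

The whole space has dimension at most $N+2q^2\lesssim R^4$. This gives $\rho_\tau(K)\lesssim R/\sqrt\tau$. Also $\rho_\tau(K)\le\operatorname{diam}K\le20R$.

For (4.1), let $J=\{j\le M:\lambda_j^0\ge1/s\}$, so that $|J|\le s$. We reject if either of two chi-square tests rejects.

- The first uses the $sq$ coordinates belonging to $B_s$.
- The second uses the space $V$ spanned by the ranges of the $U_j$, $j\in J$, and the coordinates belonging to all $B_{s'}$ with $s'\le s$. Its dimension is at most $sD+2sq\le3sD$.

It suffices to show that any $\theta\in K$ for which (4.5) fails for both spaces satisfies $\|\theta-\theta^0\|\lesssim R/\sqrt s$.

Let $(\lambda,v)$ represent such a $\theta$. Put $u=\lambda-\lambda^0$, so that $\|u\|_1\le2$. By the lower bound on $\tau$,

$$\|B_su\|^2\le\frac{50\sqrt{sq}}\tau\le\frac{50\,w_sq}s,\qquad\|\Pi_V(\theta-\theta^0)\|^2\lesssim\frac{\sqrt{sD}}\tau\lesssim\frac{R^2}s.$$

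The first inequality and (4.4) give $\|u\|\lesssim s^{-1/2}$.

It remains to bound the squared distance from $\theta-\theta^0$ to $V$. This is at most

$$\Bigl\|\sum_{j\le M,\,j\notin J}U_j(v_j-v_j^0)\Bigr\|^2+\sum_{s'>s}\|B_{s'}u\|^2.$$

By (4.3) the second term is $\lesssim q/s\le R^2/s$. For the first term, note that

$$\|v_j-v^0_j\|\le R(|u_j|+2\lambda_j^0),\qquad\sum_{j\le M,\,j\notin J}(\lambda_j^0)^2\le\frac1s.$$

Since $s\le q$, (4.2) shows that this term is also $\lesssim R^2/s$. □

## 5. Lower bounds

We use the argument of Lemma 6.1 in [22], in the following form. Let $F_0,F_1\subset\Theta$ be finite sets at distance at least $\Delta$. Suppose that they carry priors whose mixtures are within $\delta$ in total variation. An honest set meets $F_i$ with probability at least $1-\alpha$ under the $i$th mixture. Under the mixture on $F_0$ it therefore meets both sets with probability at least $1-2\alpha-\delta$. Hence

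$$\max_{\theta\in F_0}P_\theta(\operatorname{diam}\hat C_n\ge\Delta)\ge1-2\alpha-\delta. \tag{5.1}$$

Our first result shows that Corollary 2.1 is sharp. The upper restriction on $\varepsilon$ describes exactly the range in which the second term of (1.4) dominates the first.

THEOREM 5.1. *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose that $C\le\sqrt n\,\varepsilon\le(\sqrt n\,\rho)^{3/2}$. Then there are a compact convex set $\Theta$ with $\rho_n(\Theta)\le C\rho$ and a subset $\Theta_1$, contained in a ball of radius $C\varepsilon$, such that every confidence set satisfying (1.1) has*

$$\sup_{\theta\in\Theta_1}P_\theta\Bigl(\operatorname{diam}\hat C_n\ge\tfrac12\rho(\sqrt n\,\varepsilon)^{1/3}\Bigr)\ge1-2\alpha-\delta.$$

PROOF. Rescale so that $n=1$. Apply Proposition 4.1 with $q=\lfloor\varepsilon^2\rfloor$ and $R=\rho\varepsilon^{1/3}\ge\varepsilon$. Let $\mathcal S$ consist of the largest power of two $s$ with $s^3\le q$, and let $w_s=1$. Then (4.1) applies with $\tau=1$ and gives $\rho_1(K)\lesssim R/\sqrt s\lesssim\rho$. Take $\Theta=K$ and $\Theta_1=F_0$, and use (5.1). □

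A fixed parameter set must have small one-point testing rates at all sample sizes simultaneously. This is the reason for allowing labels of several lengths in Proposition 4.1.

THEOREM 5.2. *Let $a,b\in(0,1/2)$ with $a\ne1/3$ and $\kappa=\kappa(a,b)\le b$, and let $\delta\in(0,1)$. There are a compact convex set $\Theta\subset\ell_2$, a subset $\Theta_1$ and estimators $\hat\theta_n$ such that*

$$\rho_n(\Theta)=O(n^{-a}),\qquad\sup_{\theta\in\Theta_1}E_\theta\|\hat\theta_n-\theta\|^2=O(n^{-2b}),$$

*while for all sufficiently large $n$ every confidence set satisfying (1.1) has*

$$\sup_{\theta\in\Theta_1}P_\theta\bigl(\operatorname{diam}\hat C_n\ge n^{-\kappa}/4\bigr)\ge1-2\alpha-\delta.$$

PROOF. Constants may depend on $a,b,\delta$. For integers $l\ge l_0$, with $l_0$ large, put

$$n_l=2^l,\qquad q_l=\lfloor n_l^{1-2b}\rfloor,\qquad R_l=n_l^{1/2-\kappa}\ge\sqrt{q_l}.$$

Let $K_l,F_{0,l},F_{1,l}$ be given by Proposition 4.1, with $\mathcal S$ the set of all powers of two in $[1,q_l]$. The weights are chosen below. Using disjoint blocks of coordinates, define

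$$\Theta=\prod_ln_l^{-1/2}K_l,\qquad\Theta_1=\prod_ln_l^{-1/2}F_{0,l}.$$

The $l$th factor of $\Theta$ has norm at most $10n_l^{-\kappa}$, and $\kappa\ge a/2>0$. So $\Theta$ is compact and convex.

*Diameter.* Choose $l$ with $n\le n_l<2n$. Use the two priors of Proposition 4.1 in block $l$, and fix the other blocks at the coordinates of a point of $\Theta_1$. The mixtures are within $\delta$ at sample size $n_l$, and hence at sample size $n$. Their supports are at distance at least $n_l^{-\kappa}/2\ge n^{-\kappa}/4$. Now apply (5.1).

*Estimation.* Estimate the blocks with $n_l>n$ by zero. On $\Theta_1$ this costs at most $25\sum_{n_l>n}n_l^{-2b}\lesssim n^{-2b}$. The other blocks range over a finite set $F$ with

$$\log|F|\le3\sum_{n_l\le n}q_l\lesssim n^{1-2b}.$$

The error of least squares over $F$ is at most $2n^{-1/2}$ times the largest absolute value of $|F|$ standard normal variables. Its risk is therefore $\lesssim(1+\log|F|)/n\lesssim n^{-2b}$.

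*Testing in one block.* We claim that, for some $\eta>0$ and an increasing geometric sequence $m_l$,

$$\rho_n(n_l^{-1/2}K_l)\lesssim n^{-a}z_l^{-\eta},\qquad z_l=\frac n{m_l}\vee\frac{m_l}n. \tag{5.2}$$

The left side equals $n_l^{-1/2}\rho_\tau(K_l)$ with $\tau=n/n_l$. We drop the index $l$ from $q$, $R$ and $K$. Fix $a'$ strictly between $a$ and $1/3$, and put $\nu=3/2-1/(2a')$. Below, $w\in(0,1]$ is a constant small enough that the weights sum to at most one.

Suppose first that $a<1/3$. Then $\nu<0$, and we take $w_s=ws^\nu$. The condition in (4.1) becomes $s\le x$, where $x=(w\sqrt q\,\tau)^{2a'}$. There are three cases.

- If $x<1$, use $\rho_\tau(K)\lesssim R$.
- If $1\le x\le q$, use (4.1) with $s\in(x/2,x]$.
- If $x>q$, then $\tau\ge q$, so that $\rho_\tau(K)\lesssim R\tau^{-1/2}\le R(\sqrt q\,\tau)^{-1/3}$.

In all cases,

$$\rho_\tau(K)\lesssim R\min\{1,(\sqrt q\,\tau)^{-a'}\}.$$

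Put $m_l=n_l^{1/2+b}$. Then $\sqrt q\,\tau\asymp n/m_l$. Also $n_l^{-1/2}R=m_l^{-a}$, because $\kappa=a(1/2+b)$. This gives (5.2) with $\eta=\min(a,a'-a)$.

Suppose next that $a>1/3$. Then $\nu>0$, and we take $w_s=w(s/q)^\nu$. The condition in (4.1) becomes $s\le x$, where $x=q(w\tau/q)^{2a'}$. For $\tau\le q$ we have $x\le q$ and argue as in the first two cases above. For $\tau>q$ we use $\rho_\tau(K)\lesssim R\tau^{-1/2}$. Together these give

$$\rho_\tau(K)\lesssim\frac R{\sqrt q}\min\{(\tau/q)^{-a'},(\tau/q)^{-1/2}\}.$$

Put $m_l=n_l^{2-2b}$. Then $\tau/q\asymp n/m_l$. Also $n_l^{-1/2}R/\sqrt q\asymp m_l^{-a}$, because $\kappa+1/2-b=a(2-2b)$. This gives (5.2) with $\eta=\min(a-a',1/2-a)$.

*Testing in the product.* Since $m_l$ is geometric, $\sum_lz_l^{-\eta}$ is bounded uniformly in $n$. Given $\theta_0\in\Theta$, apply Lemma 3.2 in block $l$ with $k_l=\lceil Az_l^\eta\rceil$, and reject if any block rejects. The level is at most

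$$\sum_le^{-k_l/18}\le\frac{18}A\sum_lz_l^{-\eta},$$

which is at most $1/4$ for a large constant $A$. By (5.2), the squared separation needed in block $l$ is $\lesssim k_ln^{-2a}z_l^{-2\eta}\lesssim n^{-2a}z_l^{-\eta}$. These squared separations sum to $O(n^{-2a})$. If $\|\theta-\theta_0\|^2$ exceeds their sum, then some block is separated, and its test rejects with probability at least $3/4$. Thus $\rho_n(\Theta)=O(n^{-a})$. □

For $a=1/3$ and $\kappa(1/3,b)<b$, the theorem applies with any slightly larger value of $a$. As $\kappa$ is continuous, this gives the lower bound with an arbitrarily small loss in the exponent. If $\kappa(1/3,b)=b$, first increase $b$ slightly.

COROLLARY 5.1. *Let $\alpha<1/2$ and $\beta_1\ge\beta>0$. The following statement holds if and only if $\beta_1\le\max(\beta,2\beta-1/2)$: for every compact convex $\Theta$ with $\rho_n=O(n^{-2\beta/(4\beta+1)})$, and every $\Theta_1\subset\Theta$ that admits estimation at rate $n^{-\beta_1/(2\beta_1+1)}$, there are honest confidence sets with diameter $O_P(n^{-\beta_1/(2\beta_1+1)})$ uniformly on $\Theta_1$.*

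PROOF. Let $a,b$ be as in Example 1.1. By Corollary 2.2 the statement holds if $\kappa\ge b$. By Theorem 5.2 and the remark after it, the statement fails if $\kappa<b$.

For $\beta\le1/2$ we have $a\le1/3$, and $\kappa\ge b$ is equivalent to $b\le a/(2-2a)=\beta/(2\beta+1)$. For $\beta>1/2$ it is equivalent to $b\le1-1/(4a)$, that is, to $\beta_1\le2\beta-1/2$. □

The sets constructed so far are not centrally symmetric. Symmetry does not restore (1.3) either.

EXAMPLE 5.1 (A linear image of the $\ell_1$-ball). Let $n=1$ and let $s$ be a large power of two. Put $q=s^5$, $R=\sqrt q$ and $w_s=1/s$. With $M$ and $B=B_s$ as in Section 4, define

$$\Theta=\{(R\lambda_1,\ldots,R\lambda_M,B\lambda):\lambda\in\mathbb R^{2M},\ \|\lambda\|_1\le1\}.$$

Let $F_1$ and $F_0$ be the images of the unit vectors $e_j$ with $j\le M$ and $j>M$, respectively. Their distance is at least $R=s^{5/2}$, and the points of $F_0$ have norm at most $5s^2$.

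For any null point, the chi-square test on the $s^6$ label coordinates detects every alternative except those with $\|Bu\|^2\le50s^3$, where $u=\lambda-\lambda^0$. For these, (4.4) gives $\|u\|\lesssim s^{-1/2}$. Hence $\rho_1(\Theta)\lesssim s^2$.

Consider the densities of the points of $F_1$ relative to $\bar P_0$, the expectation over $B$ of the uniform mixture on $F_0$. As functions of $B$ and an independent observation from $\bar P_0$, they are uncorrelated, with mean one and second moment at most $e^{q+q/s}\le e^{3q/2}$. The same is true for $F_0$. So, for a suitable $B$, the uniform mixtures on $F_0$ and $F_1$ are within $\delta$ of each other.

By (5.1), honest sets have diameter at least $s^{5/2}$ at some point of $F_0$, with probability at least $1-2\alpha-\delta$. Yet the estimation error on $F_0$ and all one-point testing rates are $O(s^2)$.

Thus, when the two classical rates coincide and lengths are measured in units of $n^{-1/2}$, the worst diameter over convex sets is their $4/3$ power. Over symmetric convex sets the worst exponent lies between $5/4$ and $4/3$. We have not determined its value.
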